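# Intrinsically Convex Efficient Sets in Smooth Pseudoconvex Vector Minimization: a Classification in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the efficient set of finitely many strictly pseudoconvex criteria that attain their minima is the convex hull of their minimizers. We determine when this persists in dimension $n\ge3$ for *some* notion of convexity, not prescribed in advance. For each point $a$ of an open convex set we are given a strictly pseudoconvex criterion $f_a$, minimized at $a$ and with compact sublevel sets, such that $f_a(x)$ and $\nabla f_a(x)$ are continuous in $(a,x)$. The efficient set of $(f_a,f_b)$ serves as the segment from $a$ to $b$.

We prove that all efficient sets of three criteria are convex with respect to these segments if and only if, after one change of variables, the criteria are increasing functions of a single Bregman divergence. The linear structure is thus a conclusion rather than a hypothesis. For such families of the form $\gamma(x-a)$ we obtain the complete list: up to rescaling and a linear change of variables, sums of quadratic and linear-exponential terms, and sums of $n+1$ exponentials. Examples show that the theorem fails in the plane, with two criteria in place of three, and without differentiability.

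**Keywords.** vector optimization, efficiency, weak efficiency, generalized convexity, redundant criteria, Bregman divergence.

**Subject Classification.** 90C29, 90C26, 90B85, 52A01.

## 1 Introduction and Formulation of the Problem

The solution set of a multiobjective problem is rarely known explicitly, even when each criterion is easy to minimize. We are interested in the classes of criteria for which the individual minimizers generate the solution set in the way vertices generate a polytope.

More precisely, let $K\subseteq\mathbb R^n$ be nonempty, open and convex, and for each $a\in K$ let $f_a:K\to\mathbb R$ have $a$ as its only minimizer. With a nonempty finite set $A\subseteq K$ we associate the problem
$$\min\{F_A(x):x\in K\},\qquad F_A=(f_a)_{a\in A}.\tag{1}$$
A point $x$ is *efficient* if no $y\in K$ satisfies $F_A(y)\le F_A(x)$ and $F_A(y)\ne F_A(x)$. It is *weakly efficient* if no $y\in K$ satisfies $f_a(y)<f_a(x)$ for all $a\in A$. The two solution sets are denoted by $E(A)\subseteq E_W(A)$.

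For $n=1$, Flores-Bazán and Vera [14, Theorem 3.4 and Corollary 3.10] proved that the solution sets are convex under generalized quasiconvexity. For continuous semistrictly quasiconvex criteria their description reads
$$E_W(A)=\operatorname{co}(A).\tag{2}$$
In particular, a further criterion is redundant, in the spirit of [15], exactly when its minimizer is already a solution. For $n>1$ the general results give connectedness [6, 21], but not convexity. When $f_a(x)=\|x-a\|$, formula (2) holds for strictly convex norms in the plane, whereas for $n\ge3$ it characterizes inner product norms; see [13, 22].

Formula (2) refers to the given coordinates, while efficiency does not. For instance, the criteria $f_a(x)=\sum_i(e^{x_i-a_i}-1-x_i+a_i)$ have curved solution sets, which become polytopes in the variables $e^{-x_i}$. We therefore let the problem supply its own segments,
$$I(a,b)\doteq E_W(\{a,b\}),$$
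and call $Z\subseteq K$ *intrinsically convex* if $I(u,v)\subseteq Z$ for all $u,v\in Z$. On the real line this is ordinary convexity. Our purpose is to find all families with the following property:

**(C)** $E_W(A)$ is intrinsically convex whenever $A$ has at most three points.

We do so for $n\ge3$ under Hypothesis (A) below, which requires differentiability, continuous dependence on $a$, compact sublevel sets and a weak form of strict pseudoconvexity. By Theorem 3.5, (C) holds if and only if
$$f_a(x)=\varphi_a\big(D_h(g(a),g(x))\big),\tag{3}$$
where $g$ is a homeomorphism onto an open convex set, $D_h$ is a Bregman divergence and each $\varphi_a$ is strictly increasing. Efficiency and weak efficiency then coincide, and (2) holds in the variables $g(x)$ for any number of criteria. After rescaling the criteria, every choice of weights gives a solvable scalar problem, and these problems produce all the solutions.

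Earlier characterizations of Bregman divergences start from numerical identities: optimality of the mean [5, 20], agreement of two measures of information [10], or an additive bias-variance decomposition [17]. The last of these also allows a change of variables. Property (C) involves no sums of values and no averages of points. Its closest geometric ancestor is the axiom of planes, which Busemann [8] treats in metric spaces where unique prolongation of geodesics is assumed. Here there is no metric, and the main difficulty is to prove that the arcs $I(a,b)$ do not branch. Without differentiability they can (Example 3.7).

Section 2 excludes branching. Section 3 constructs $g$ and $h$, shows by examples that the assumptions are needed, and classifies the translation invariant families. We do not classify the planar or the nonsmooth families.

We close this section by recalling Bregman divergences [7]. For a strictly convex $C^1$ function $h$ on an open convex set $G$, put
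$$D_h(a,x)\doteq h(a)-h(x)-\langle\nabla h(x),a-x\rangle .$$

**Proposition 1.1** The following assertions hold.

(a) If $c=\sum\lambda_ia_i$ is a convex combination of points of $G$, then
$$\sum\lambda_iD_h(a_i,x)=D_h(c,x)+\sum\lambda_iD_h(a_i,c)\quad\forall\,x\in G.\tag{4}$$

(b) If $Q\subseteq G$ is nonempty, compact and convex, $x\in G\setminus Q$, and $y$ minimizes $D_h(\cdot,x)$ on $Q$, then $D_h(a,y)<D_h(a,x)$ for all $a\in Q$.

**Proof:** Part (a) follows by expanding both sides. For (b), $D_h(a,x)-D_h(a,y)-D_h(y,x)=\langle\nabla h(y)-\nabla h(x),a-y\rangle\ge0$. ∎

## 2 Intrinsic Convexity and Related Properties

**Hypothesis (A):**

(A1) $f_a(x)$ and $\nabla f_a(x)$ are continuous in $(a,x)\in K\times K$.

(A2) $\operatorname{argmin}_Kf_a=\{a\}$, and $\{y\in K:f_a(y)\le f_a(x)\}$ is compact for all $a,x\in K$.

(A3) If $0\in\operatorname{co}\{\nabla f_a(x):a\in A\}$, then $x\in E_W(A)$.

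(A4) If $x\in I(a,b)$, $f_a(y)\le f_a(x)$ and $f_b(y)\le f_b(x)$, then $y=x$.

**Remark 2.1** Conditions (A3) and (A4) hold if each $f_a$ is *strictly pseudoconvex*, that is, if $y\neq x$ and $f_a(y)\le f_a(x)$ imply $\langle\nabla f_a(x),y-x\rangle<0$. Unlike pseudoconvexity, they are invariant under diffeomorphisms. Merely pseudoconvex criteria are treated in Corollary 3.8.

Hypothesis (A) is in force throughout this section. By (A3), $\nabla f_a(x)\ne0$ for $x\ne a$. Put $\eta_a(x)=\nabla f_a(x)/|\nabla f_a(x)|$ for $x\neq a$, and $\eta_a(a)=0$. The converse of (A3) is the usual necessary condition, so
$$x\in E_W(A)\iff0\in\operatorname{co}\{\eta_a(x):a\in A\}.\tag{5}$$
For $a\ne b$ we set $I^\circ(a,b)=I(a,b)\setminus\{a,b\}$ and
$$L(a,b)\doteq\{x\in K:\nabla f_a(x),\nabla f_b(x)\text{ are linearly dependent}\}.$$
This set is closed in $K$ and contains $I(a,b)$.

**Lemma 2.2** (a) Given $x\in K$ and a unit vector $\xi$, there are points $z$ and $d$ arbitrarily close to $x$ with $\eta_x(z)=\xi=\eta_d(x)$.

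(b) For $a\ne b$, $f_a$ maps $I(a,b)$ homeomorphically onto $[f_a(a),f_a(b)]$. Thus $I(a,b)$ is an arc from $a$ to $b$.

**Proof:** (a): The gradient of a $C^1$ function has local degree one at an isolated critical point which is a local minimizer [2]. Hence, for small $r>0$, the self-map $v\mapsto\eta_x(x+rv)$ of the unit sphere has degree one. It is homotopic to $v\mapsto\eta_{x-rv}(x)$ through $v\mapsto\eta_{x-srv}(x+(1-s)rv)$. Both maps are therefore onto.

(b): The set $I(a,b)$ is closed in $K$. By (A4) with $y=b$ it lies in $\{f_a\le f_a(b)\}$, so it is compact. Again by (A4), $f_a$ is injective on it. For $f_a(a)\le s<f_a(b)$, a minimizer $x$ of $f_b$ on $\{f_a\le s\}$ belongs to $I(a,b)$, and $f_a(x)=s$ because $\nabla f_b(x)\ne0$. ∎

For the rest of this section we assume (C) and $n\ge3$. If $u,v\in I(a,b)$, then $I(u,v)\subseteq I(a,b)$, so $I(u,v)$ is the subarc between $u$ and $v$.

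**Lemma 2.3** The following assertions hold.

(a) If $x\notin I(a,b)$, then $\{\eta_c(x):c\in I(a,b)\}$ is the set of unit vectors of the convex cone generated by $\eta_a(x)$ and $\eta_b(x)$.

(b) $E_W(\{a,b,e\})=\bigcup_{c\in I(a,b)}I(c,e)$.

(c) If $c\in I(a,b)\setminus\{b\}$, then $\eta_c(b)=\eta_a(b)$.

(d) Every intrinsically convex set $Z$ containing a finite set $A$ contains $E_W(A)$.

**Proof:** (a): Let $c\in I(a,b)$, and choose $d$ with $\eta_d(x)=-\eta_c(x)$. By (5) and (C), $x\in I(c,d)\subseteq E_W(\{a,b,d\})$. Hence $\alpha\eta_a(x)+\beta\eta_b(x)=\delta\eta_c(x)$ with nonnegative coefficients, not all zero. Since $x\notin I(a,b)$, we have $\delta>0$. This proves one inclusion, and the other follows from the connectedness of $I(a,b)$.

(b): The inclusion $\supseteq$ follows from (C). Let $x\in E_W(\{a,b,e\})$. We may assume $x\ne e$ and $x\notin I(a,b)$. By (5) and (a), $-\eta_e(x)=\eta_c(x)$ for some $c\in I(a,b)$, and so $x\in I(c,e)$.

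(c): Take a unit vector $\xi\perp\eta_a(b)$ and points $z_k\to b$ with $\eta_b(z_k)=\xi$. For large $k$ we have $z_k\notin L(a,b)$. Applying (a) at $z_k$ and passing to the limit, we find that $\eta_c(b)$ lies in the cone generated by $\eta_a(b)$ and $\xi$. The same holds with $-\xi$, which proves the claim.

(d): If $x\notin Z$, then by (a) the set $\{t\eta_c(x):t>0,\ c\in Z\}$ is convex. It does not contain $0$, so $x\notin E_W(A)$. ∎

For $w\notin L(a,b)$ and $c\in I(a,b)$, write $\eta_c(w)=\alpha\eta_a(w)+\beta\eta_b(w)$ and put
$$\rho^{ab}_w(c)\doteq\log(\beta/\alpha)\in[-\infty,+\infty].$$
This is continuous in $(w,c)$. By Lemma 2.3(a), applied also to subarcs, $\rho_w^{ab}$ is nondecreasing along the arc and takes every value.

The next lemma is the key step. It uses Ceva's relation, much as in proofs of the fundamental theorem of projective geometry, but $\rho_w^{ab}$ is not yet known to be injective.

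**Lemma 2.4** Let $w\notin L(a,b)$. For each $w'$ sufficiently close to $w$, there are $\kappa>0$ and $\mu\in\mathbb R$ such that $\rho^{ab}_{w'}=\kappa\rho^{ab}_w+\mu$ on $I(a,b)$.

**Proof:** Put $a_1=a$ and $a_2=b$. By Lemma 2.2(a), choose $a_3$ so that the three vectors $\eta_{a_i}(w)$ are independent. Write $\rho_{ij}=\rho_w^{a_ia_j}$ and $\rho'_{ij}=\rho_{w'}^{a_ia_j}$. Take $w'$ so close to $w$ that the $\eta_{a_i}(w')$ are independent and
$$|\rho_{ij}(c)|\le1\ \Rightarrow\ |\rho'_{ij}(c)-\rho_{ij}(c)|<1.\tag{6}$$
Neither $w$ nor $w'$ belongs to $E_W(\{a_1,a_2,a_3\})$. The sets
$$\Phi_{ij}(s)=\{\rho'_{ij}(c):\rho_{ij}(c)=s\},\qquad s\in[-\infty,+\infty],$$
are nonempty, and $s<t$ implies $\sup\Phi_{ij}(s)\le\inf\Phi_{ij}(t)$.

Let $\{i,j,k\}=\{1,2,3\}$, and let $s,t\in\mathbb R$ be such that $\Phi_{ij}(s),\Phi_{jk}(t)\subseteq\mathbb R$. We claim that
$$\Phi_{ik}(s+t)\cap\big(\Phi_{ij}(s)+\Phi_{jk}(t)\big)\ne\emptyset.\tag{7}$$
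By Lemma 2.3(a) there are $c_{ij}\in I(a_i,a_j)$ and $c\in I(c_{ij},a_k)$ such that $\eta_c(w)$ is a positive multiple of $\eta_{a_i}(w)+e^s\eta_{a_j}(w)+e^{s+t}\eta_{a_k}(w)$. By Lemma 2.3(b) there are $c_{jk}\in I(a_j,a_k)$ and $c_{ik}\in I(a_i,a_k)$ with $c\in I(c_{jk},a_i)\cap I(c_{ik},a_j)$. Lemma 2.3(a) at $w$ gives
$$\rho_{ij}(c_{ij})=s,\qquad\rho_{jk}(c_{jk})=t,\qquad\rho_{ik}(c_{ik})=s+t.$$
Hence $s'=\rho'_{ij}(c_{ij})$ and $t'=\rho'_{jk}(c_{jk})$ are finite. The same lemma at $w'$ shows that $\eta_c(w')=\sum_lq_l\eta_{a_l}(w')$ with $q_l\ge0$, $q_j=e^{s'}q_i$ and $q_k=e^{t'}q_j$. So all $q_l$ are positive and $\rho'_{ik}(c_{ik})=s'+t'$. This proves (7).

If all $\Phi_{ij}$ have only finite values on $[-R,R]$, then by (7) and monotonicity the same is true on $(-2R,2R)$. Starting from (6), we see that they have only finite values on $\mathbb R$. By (7), their right-hand limits $\phi_{ij}$ satisfy Pexider's equation
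$$\phi_{13}(s+t)=\phi_{12}(s)+\phi_{23}(t),$$
whose monotone solutions are affine [1]. By monotonicity, $\Phi_{12}(s)=\{\kappa s+\mu\}$ for real $s$. Condition (6) at $s=\pm1$ gives $\kappa>0$. Monotonicity then forces $\Phi_{12}(\pm\infty)=\{\pm\infty\}$. ∎

**Theorem 2.5** If $I(a,b)$ and $I(a,b')$ have a common point other than $a$, then one of them contains the other.

**Proof:** Let $N(a,b)$ be the component of the open set $\{x:\langle\nabla f_a(x),\nabla f_b(x)\rangle<0\}$ that contains $I^\circ(a,b)$. By (5), $N(a,b)\cap L(a,b)=I^\circ(a,b)$. A set of dimension at most $n-2$ does not disconnect a connected open subset of $\mathbb R^n$ [18, Chapter IV]. Hence $N(a,b)\setminus I^\circ(a,b)$ lies in a single component $\Omega(a,b)$ of $K\setminus L(a,b)$, and
$$I^\circ(a,b)=N(a,b)\setminus\Omega(a,b).\tag{8}$$

We claim that $\Omega(u,v)=\Omega(a,b)$ for distinct $u,v\in I(a,b)$. The two sets meet, since both contain the points outside $I(a,b)$ that are close enough to a given point of $I^\circ(u,v)$.

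We have $L(a,b)\subseteq L(u,v)$: use Lemma 2.3(a) at points outside $I(a,b)$, and Lemma 2.3(c), applied to subarcs, at points of $I(a,b)$. Thus $\Omega(u,v)\subseteq\Omega(a,b)$.

Conversely, for $w\in\Omega(a,b)$ the condition $w\notin L(u,v)$ means $\rho_w^{ab}(u)\ne\rho_w^{ab}(v)$. By Lemma 2.4 it defines an open and closed subset of $\Omega(a,b)$, and this subset is nonempty. Hence $\Omega(a,b)$ misses $L(u,v)$, so $\Omega(a,b)\subseteq\Omega(u,v)$. The claim follows.

Now let $c$ maximize $f_a$ on $I(a,b)\cap I(a,b')$, so that $c\neq a$. By the claim, $\Omega(a,b)=\Omega(a,c)=\Omega(a,b')$. If $c\notin\{b,b'\}$, then by (8) the two arcs coincide in the neighborhood $N(a,b)\cap N(a,b')$ of $c$. This contradicts the choice of $c$. ∎

We call the sets $L(a,b)$ *lines*. The name is justified as follows.

**Proposition 2.6** Two distinct points lie on exactly one line. Each line carries an order isomorphic to that of $\mathbb R$, whose closed bounded intervals are the sets $I(u,v)$. Moreover,
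$$\eta_c(x)\in\operatorname{span}\{\eta_u(x),\eta_v(x)\}\quad\forall\,c\in L(u,v),\ \forall\,x\in K.\tag{9}$$

**Proof:** For a unit vector $\xi$, the set $R(x,\xi)=\{a:\eta_a(x)=\xi\}$ is nonempty by Lemma 2.2(a). It has three properties.

First, if $a\in R(x,\xi)$, then $I(x,a)\setminus\{x\}\subseteq R(x,\xi)$ by Lemma 2.3(c).

Second, let $a,b\in R(x,\xi)$ and $d\in R(x,-\xi)$. Then $x\in I(d,a)\cap I(d,b)$, so Theorem 2.5 gives $a\in I(x,b)$ or $b\in I(x,a)$.

Third, given $a\in R(x,\xi)$, choose $b$ with $\eta_b(a)=-\eta_x(a)$. Then $a\in I^\circ(x,b)$, and $b\in R(x,\xi)$ by Lemma 2.3(c).

Together with Lemma 2.2(b), these properties show that $f_x-f_x(x)$, taken with a minus sign on $R(x,-\xi)$, maps $R(x,-\xi)\cup\{x\}\cup R(x,\xi)$ bijectively onto an open interval. The closed bounded intervals of the resulting order are the sets $I(u,v)$.

Call three points *collinear* if one of them belongs to the set $I(\cdot,\cdot)$ of the other two. By (5), Lemma 2.3(c) and the second property, $x,a,b$ are collinear if and only if $\eta_a(x)$ and $\eta_b(x)$ are dependent. Collinearity is symmetric, so for $a\ne x$ and $\xi=\eta_a(x)$,
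$$L(x,a)=\{b:x,a,b\text{ are collinear}\}=R(x,-\xi)\cup\{x\}\cup R(x,\xi).$$
Thus $L(x,a)=L(x,a')$ for every $a'\in L(x,a)\setminus\{x\}$. Since also $L(x,a)=L(a,x)$, a line is determined by any two of its points.

For $x\in L(u,v)$, (9) follows from the last display. For $x\notin L(u,v)$, place $u,v,c$ on one arc $I(p,q)$ of the line. By Lemma 2.3(a), the vectors $\eta_u(x),\eta_v(x),\eta_c(x)$ lie in a plane, and the first two are independent. ∎

## 3 Recovering the Linear Structure: the Main Results

We need the following embedding theorem, which is classical in dimension three.

**Theorem 3.1** (Cantwell and Kay [9]) Let $X$ be a set with a family of totally ordered subsets, called lines. Denote closed order intervals by $I(a,b)$, with $I(a,a)=\{a\}$. Assume that:

(i) each line is order isomorphic to $\mathbb R$, and two distinct points lie on exactly one line;

(ii) if $x\in I(a,b)$ and $y\in I(x,c)$, then $y\in I(b,z)$ for some $z\in I(a,c)$;

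(iii) $X$ has dimension at least three, that is, any three points lie in a proper subset of $X$ which contains the line through any two of its points.

Then there is a bijection $g$ of $X$ onto a convex subset of a real vector space such that $g(I(a,b))=[g(a),g(b)]$ for all $a,b$.

**Theorem 3.2** Let $n\ge3$, and assume (A) and (C). There is a homeomorphism $g$ of $K$ onto an open convex set $G\subseteq\mathbb R^n$ with $g(I(a,b))=[g(a),g(b)]$ for all $a,b\in K$.

**Proof:** Condition (i) is Proposition 2.6, and (ii) follows from Lemma 2.3(b). Given $x,a,b$, the set
$$\{c:\eta_c(x)\in\operatorname{span}\{\eta_a(x),\eta_b(x)\}\}$$
contains these points. It is proper by Lemma 2.2(a), and it contains the line through any two of its points by (9). So (iii) holds, and Theorem 3.1 provides a bijection $g:K\to G$.

Fix $x\in K$, and choose $A=\{a_0,\dots,a_n\}$ with $0\in\operatorname{int}\operatorname{co}\{\eta_{a_i}(x)\}$. By (5), $E_W(A)$ is a neighborhood of $x$. By Lemma 2.3(d), $g(E_W(A))\subseteq\operatorname{co}g(A)$. Every arc $I(x,b)$ has an initial part in this neighborhood, so $G$ lies in the affine hull of $g(A)$. We may thus assume $G\subseteq\mathbb R^n$.

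By Lemma 2.3(c), each $a_i$ can be replaced by any point of $I^\circ(x,a_i)$. In this way $\operatorname{co}g(A)$ can be placed in any neighborhood of $g(x)$. Hence $g$ is continuous, and invariance of domain completes the proof. ∎

In the coordinates $g$, the function $f_a$ increases strictly along each ray from $a$, by Lemma 2.2(b). By (A2), it takes all its values on each ray. Hence every level set $\{f_a=f_a(x)\}$ with $x\ne a$ is a compact $C^1$ hypersurface of $K$ homeomorphic to $S^{n-1}$.

We shall use the *unicoherence* of this sphere for $n\ge3$: if it is the union of two closed connected sets, then their intersection is connected.

**Lemma 3.3** Under the assumptions of Theorem 3.2, for $x\ne y$ there is an affine function $\ell$ on $\mathbb R^n$ such that $f_a(x)-f_a(y)$ and $\ell(g(a))$ have the same sign for all $a\in K$.

**Proof:** Let $T=\{a:f_a(x)=f_a(y)\}$, which contains neither $x$ nor $y$. Let $a,b\in T$ be distinct, and put $\Sigma=\{f_a=f_a(x)\}$ and $t=f_b(x)$.

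The critical points of $f_b$ on $\Sigma$ are the two points of $\Sigma\cap L(a,b)$. They are therefore its unique minimizer and its unique maximizer. Since $f_b(x)=f_b(y)$, the number $t$ lies strictly between the extreme values.

Each nonempty relatively open and closed subset of $\Sigma\cap\{f_b\le t\}$ contains a local minimizer of $f_b$ on $\Sigma$. Hence $\Sigma\cap\{f_b\le t\}$ is connected, and similarly so is $\Sigma\cap\{f_b\ge t\}$. By unicoherence, the $C^1$ manifold $\Sigma\cap\{f_b=t\}$ is connected. By (9), $f_c$ is constant on it for every $c\in L(a,b)$. Thus $L(a,b)\subseteq T$.

It follows that $g(T)$ is the intersection of $G$ with an affine subspace. The continuous function $a\mapsto f_a(x)-f_a(y)$ is negative at $x$ and positive at $y$. So the subspace is a hyperplane, and the signs on its two sides are constant and opposite. ∎

The next lemma needs no derivatives. The idea of scaling separating hyperplanes consistently is familiar from the lifting of cell complexes [3] and from linear representations of rankings [16].

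**Lemma 3.4** Let $G\subseteq\mathbb R^n$ be open and convex, $n\ge3$, and let $f_a:G\to\mathbb R$ have $a$ as its only minimizer, for each $a\in G$. Suppose that for all $x\ne y$ there is an affine function $\ell_{xy}$ such that $\ell_{xy}(a)$ and $f_a(x)-f_a(y)$ have the same sign on $G$. Then there is a strictly convex $C^1$ function $h$ on $G$ such that each point has a neighborhood $U$ with
$$\operatorname{sign}\big(f_a(x)-f_a(y)\big)=\operatorname{sign}\big(D_h(a,x)-D_h(a,y)\big)\quad\forall\,a\in G,\ \forall\,x,y\in U.$$

**Proof:** We have $\ell_{xy}(x)<0<\ell_{xy}(y)$, and we normalize $|\nabla\ell_{xy}|=1$. We prove the lemma for continuous $f_a$, which is the case in our application and is to be understood as part of the hypothesis. Then $\ell_{xy}$ depends continuously on $(x,y)$: these functions are locally bounded, and every cluster point is determined by its signs. Call a continuous map $\nu$ from a ball $U\subseteq G$ to the space of affine functions a *potential* if $\nu(x)-\nu(y)$ is a positive multiple of $\ell_{xy}$ for all distinct $x,y\in U$.

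*Potentials exist locally.* Fix $x_0\in G$ and a small $r>0$. On the sphere $|p-x_0|=r$ we have $\langle\nabla\ell_{x_0p},p-x_0\rangle>0$. So $p\mapsto\nabla\ell_{x_0p}$ has degree one and is onto the unit sphere. Choose $p_0,\dots,p_n$ for which these gradients are the vertices of a regular simplex.

Since $-r<\ell_{x_0p_i}(x_0)<0$ and $r$ is small, there is a ball $U$ around $x_0$ such that, for $x\in U$,
$$\sigma(x)=\{a:\ell_{xp_i}(a)\le0,\ i=0,\dots,n\}$$
is an $n$-simplex in $G$ with $U$ in its interior. The $\ell_{xp_i}$ form a basis of the affine functions. On the $i$-th facet we have $f_a(x)=f_a(p_i)$. Comparing signs at the vertices therefore gives
$$\ell_{p_ip_j}=\beta\,\ell_{xp_j}-\alpha\,\ell_{xp_i}\quad\text{for some }\alpha,\beta>0.\tag{10}$$
Hence there are unique positive multiples $\nu_i(x)$ of $\ell_{xp_i}$, continuous in $x$, such that
$$\nu_j(x)-\nu_0(x)=\lambda_j(x)\,\ell_{p_0p_j}\quad(j\ge1),\qquad\lambda_j(x)>0,\quad\lambda_1(x)=1.$$

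Let $j\ge2$. The independent functions $\ell_{p_0p_1}$ and $\ell_{p_0p_j}$ both vanish at some vertex of $\sigma(x)$, because $n\ge3$. At their common zeros in $G$, $\ell_{p_1p_j}$ vanishes too. So $\ell_{p_1p_j}=\beta_j\ell_{p_0p_j}-\alpha_j\ell_{p_0p_1}$ with constants $(\alpha_j,\beta_j)\ne(0,0)$. By (10), the coefficient of $\nu_0(x)$ in $\ell_{p_1p_j}$ is zero, that is, $\alpha_j\lambda_j(x)=\beta_j$. Thus $\lambda_j$ is constant.

Consequently, for distinct $x,y\in U$, the function $\delta=\nu_j(x)-\nu_j(y)$ does not depend on $j$. On the $j$-th facet of $\sigma(x)$, $\delta(a)=-\nu_j(y)(a)$ has the sign of
$$f_a(p_j)-f_a(y)=f_a(x)-f_a(y).$$
So $\delta$ and $\ell_{xy}$ have the same sign on the boundary of $\sigma(x)$. The hyperplane $\{\ell_{xy}=0\}$ meets the interior of $\sigma(x)$, so it is the affine hull of its intersection with the boundary. Hence $\delta$ is a positive multiple of $\ell_{xy}$, and $\nu_0$ is a potential.

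*Potentials can be glued.* On the intersection of their domains, two potentials satisfy $\nu'(x)-\nu'(y)=\lambda(x,y)(\nu(x)-\nu(y))$. For three points with noncollinear images under $\nu$, the three ratios agree. Since $\nu$ is continuous and injective, it maps no open set into a line. Therefore $\lambda$ is constant, and $\nu'=\lambda\nu+m$ for a unique $\lambda>0$ and a unique affine function $m$.

The germs of potentials thus form a covering space of $G$. As $G$ is simply connected, there is a continuous map $\nu$ on $G$ which is locally a potential.

*Construction of $h$.* Put $h(x)=-\nu(x)(x)$. For distinct $x,y$ in a small ball, $\ell_{xy}(x)<0$ gives $h(x)>-\nu(y)(x)$, while equality holds for $x=y$. So $h$ is locally strictly convex, hence strictly convex, and $-\nu(y)$ supports it at $y$. A convex function with a continuous selection of subgradients is $C^1$. Therefore $\nu(y)(a)=D_h(a,y)-h(a)$, and the conclusion follows. ∎

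We can now prove the classification.

**Theorem 3.5** Let $K\subseteq\mathbb R^n$ be nonempty, open and convex, $n\ge3$, and assume Hypothesis (A). The following assertions are equivalent:

(a) property (C) holds;

(b) $E_W(A\cup\{b\})=E_W(A)$ for every finite $A$ and every $b\in E_W(A)$;

(c) some homeomorphism of $K$ onto a subset of $\mathbb R^n$ maps every $E_W(A)$ onto a convex set;

(d) there are a homeomorphism $g$ of $K$ onto an open convex set $G\subseteq\mathbb R^n$, a strictly convex $C^1$ function $h$ on $G$, and continuous strictly increasing functions $\varphi_a$, such that (3) holds for all $a,x\in K$.

In this case, for every finite $A$,
$$E(A)=E_W(A)=g^{-1}\big(\operatorname{co}g(A)\big).\tag{11}$$
Moreover, for weights $\lambda_a\ge0$ with sum one, $\sum_{a\in A}\lambda_a\,\varphi_a^{-1}\circ f_a$ has the unique minimizer $g^{-1}(\sum\lambda_ag(a))$.

**Proof:** $(a)\Rightarrow(d)$: Take $g$ from Theorem 3.2 and use it to identify $K$ with $G$. The criteria remain continuous, so by Lemma 3.3 we may apply Lemma 3.4. The function $D_h(a,\cdot)$ is then locally constant on each level set of $f_a$. These sets are connected, so it is constant on each of them. A ray from $a$ meets every level set, and both functions are continuous and strictly increasing along it. This gives (3).

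$(d)\Rightarrow(b),(c)$: Identity (4) proves the assertion about weights, and hence $g^{-1}(\operatorname{co}g(A))\subseteq E(A)$. Proposition 1.1(b) gives $E_W(A)\subseteq g^{-1}(\operatorname{co}g(A))$. Thus (11) holds, and it implies (b) and (c).

$(b)\Rightarrow(a)$: If $u,v\in E_W(A)$, then $I(u,v)\subseteq E_W(A\cup\{u,v\})=E_W(A)$.

$(c)\Rightarrow(a)$: The image of $I(u,v)$ is a convex arc, so it is the segment joining the images of $u$ and $v$. Hence every set with convex image is intrinsically convex. ∎

The next two examples show that the dimension, the number of criteria in (C), and differentiability are all essential.

**Example 3.6** Let $K=\mathbb R^n$, $n\ge2$, and $f_a(x)=\sum_i(x_i-a_i)^4$. Hypothesis (A) holds, and (5) gives $I(a,b)=[a,b]$. So the solution sets of two criteria are intrinsically convex.

For $n=2$, the map $v\mapsto(v_1^3,v_2^3)$ induces an odd homeomorphism of the circle of directions, which therefore preserves open half-circles. By (5), $E_W(A)=\operatorname{co}(A)$ for all $A$, and (C) holds.

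Nevertheless, (d) fails for every $n\ge2$. Otherwise, by (4) and (11), the set $\{a:f_a(x)=f_a(-x)\}$ would be intrinsically convex, hence convex. For $x=(1,2,0,\dots,0)$ its equation is
$$a_1^3+a_1+2a_2^3+8a_2=0.$$
This holds for $(a_1,a_2)=(0,0)$ and $(2,-1)$, but not for their midpoint.

**Example 3.7** This example uses tropical convexity [12], whose role in location problems is studied in [11]. Let $n\ge2$, and identify $\mathbb R^n$ with $\mathbb R^{n+1}/\mathbb R\mathbf1$. With $a$ normalized by $\sum a_i=0$, put
$$f_a(x)=s(x)-t_a(x),\qquad s(x)=\log\sum_ie^{x_i},\quad t_a(x)=\min_i(x_i-a_i).$$
These criteria are strictly convex, coercive and continuous in $(a,x)$.

Let $\hat x=\max_{a\in A}(a+t_a(x)\mathbf1)$, the maximum being taken componentwise. Then $\hat x\le x$, and $t_a(\hat x)=t_a(x)$ for $a\in A$. If $\hat x\ne x$, then $\hat x$ strictly improves every criterion. If $\hat x=x$ and $F_A(y)\le F_A(x)$, choose the representative $y$ with $s(y)=s(x)$. Then $y\ge\hat y\ge\hat x=x$, so $y=x$. Thus
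$$E(A)=E_W(A)=\Big\{\max_{a\in A}(a+\tau_a\mathbf1):\tau_a\in\mathbb R\Big\},$$
and (A2), (A4), (a) and (b) all hold.

Now take $b=(2,1,0,\dots,0)$ and $b'=(2,0,1,0,\dots,0)$. The arcs $I(0,b)$ and $I(0,b')$ both contain $(1,0,\dots,0)$, but neither contains the other. So (d) fails.

For pseudoconvex criteria, which are in particular semistrictly quasiconvex, condition (A4) need not be assumed.

**Corollary 3.8** Let $n\ge3$, and assume (A1) and (A2). Suppose that each $f_a$ is pseudoconvex, that is, $f_a(y)<f_a(x)$ implies $\langle\nabla f_a(x),y-x\rangle<0$. Then (a), (b) and (d) of Theorem 3.5 are equivalent, and they imply (11).

**Proof:** Condition (A3) is immediate, and the proofs of $(d)\Rightarrow(11)\Rightarrow(b)\Rightarrow(a)$ did not use (A4). It remains to derive (A4) from (C). We may use Lemma 2.2(a) and the first inclusion in Lemma 2.3(a), which do not depend on (A4).

Suppose that $x\in I(a,b)$, $s=f_a(x)$, $t=f_b(x)$, and that the compact convex set $Z=\{f_a\le s,\ f_b\le t\}$ has more than one point. Then $x\ne a,b$, and the two gradients at $x$ have opposite directions. By pseudoconvexity, $Z$ lies in a hyperplane and is the set of minimizers of $f_b$ on the convex surface $\Sigma=\{f_a=s\}$. The same reasoning applies at any point of $\Sigma\cap I(a,b)$, so $Z=\Sigma\cap I(a,b)$.

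Near $Z$ the two gradients make an obtuse angle. They are therefore independent on $\Sigma\cap\{t<f_b\le t+\varepsilon_0\}$ for some $\varepsilon_0>0$.

For $0<\varepsilon<\varepsilon_0$, each nonempty relatively open and closed subset of $\Sigma\cap\{f_b\le t+\varepsilon\}$ contains a local minimizer of $f_b$ on $\Sigma$, and so meets $Z$. Hence $\Sigma\cap\{f_b\le t+\varepsilon\}$ is connected. Likewise, each such subset of $\Sigma\cap\{f_b\ge t+\varepsilon\}$ meets $\Sigma\cap\{f_b\ge t+\varepsilon_0\}$. Since $Z$ is flat and convex, $\Sigma\setminus Z$ is connected, so the last set lies in a compact connected subset of $\Sigma\setminus Z$. Hence $\Sigma\cap\{f_b\ge t+\varepsilon\}$ is connected for small $\varepsilon$.

By unicoherence, $\Sigma_\varepsilon=\Sigma\cap\{f_b=t+\varepsilon\}$ is then a connected $C^1$ manifold. By Lemma 2.3(a), $f_c$ is constant on it for each $c\in Z$. Take two distinct extreme points $c,c'$ of $Z$. They are not interior to $Z$ in $\Sigma$, so their distances to $\Sigma_\varepsilon$ tend to zero with $\varepsilon$. Thus $f_c(c')=f_c(c)$, contradicting (A2). ∎

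To treat location costs, we first show that the rescaling in (3) is essentially unique.

**Lemma 3.9** Let $n\ge3$, and assume (A) and (d). The function $u_a=D_h(g(a),g(\cdot))$ is determined by the family up to a positive factor depending on $a$.

**Proof:** Let $u'_a=\psi_a\circ u_a$ come from a second representation. Each $\psi_a$ is continuous and strictly increasing, with $\psi_a(0)=0$. Given $x\ne a$, choose $b\notin L(a,x)$ and $c\in I^\circ(a,b)$. The gradients of $f_a$ and $f_b$ at $x$ are independent, so the range of $(u_a,u_b)$ contains a neighborhood of $(u_a(x),u_b(x))$. Applying (4) to both representations, we obtain on this neighborhood
$$\psi_c\big(\alpha s+(1-\alpha)t-m\big)=\alpha'\psi_a(s)+(1-\alpha')\psi_b(t)-m',$$
with constants $\alpha,\alpha'\in(0,1)$ and $m,m'$. This is Pexider's equation on a rectangle, so $\psi_a$ is affine near $u_a(x)$. As $x\neq a$ is arbitrary, $\psi_a$ is linear. ∎

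**Theorem 3.10** Let $K=\mathbb R^n$, $n\ge3$, and let $f_a(x)=\gamma(x-a)$ satisfy Hypothesis (A). Then (C) holds if and only if $\gamma=\varphi\circ u$, where $\varphi$ is continuous and strictly increasing and $u$ has one of the following forms, with all $c_i>0$:

(I) in suitable linear coordinates, and for some $0\le k\le n$,
$$u(v)=\sum_{i\le k}c_i(e^{v_i}-1-v_i)+\sum_{i>k}v_i^2;$$

(II) for vectors $p_0,\dots,p_n$ spanning $\mathbb R^n$ with $\sum c_ip_i=0$,
$$u(v)=\sum_{i=0}^nc_i\big(e^{\langle p_i,v\rangle}-1\big).$$

**Proof:** *Sufficiency.* In both cases $u$ is strictly convex with minimizer $0$. Every convex combination of translates of $u$ has the form $\lambda u(\cdot-z)+m$ with $\lambda>0$. In case (I) this is checked coordinatewise, with $\lambda=1$. In case (II) it holds because $\mathbf1$ and the vectors $(\langle p_i,z\rangle)_i$ span $\mathbb R^{n+1}$.

A point $b\in E_W(A)$ minimizes some convex combination of the functions $u(\cdot-a)$, $a\in A$, and for this combination $z=b$. Hence a strict improvement of all criteria in $A$ strictly improves $f_b$. This gives (b) of Theorem 3.5.

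*Necessity.* Let $u=u_0$ and $T_tu=u(\cdot+t)$. Replacing $g$ by $g(\cdot+t)$ gives another representation (3). By Lemma 3.9, $u_a$ is therefore a positive multiple of $T_{-a}u$.

Let $V$ be the span of the translates of $u$. The formula for $D_h$ shows that $\dim V\le n+2$, and (4) shows that $1\in V$. The translations form a continuous representation on $V$, so its elements are smooth and it is closed under differentiation.

Define a bilinear form on $V$ by $B(T_su,T_tu)=u(s+t)$. It satisfies $B(w,T_tu)=w(t)$ for $w\in V$. Hence it is well defined, symmetric and nondegenerate, and translations and derivatives are self-adjoint.

The functions $u,\partial_1u,\dots,\partial_nu$ vanish at $0$, so they lie in $u^\perp$. They are independent, because $\partial_vu=\mu u$ would force $u=0$ on $\mathbb Rv$. Thus $\dim V=n+2$ and they span $u^\perp$. On $u^\perp/\mathbb Ru$ the form $B$ is nondegenerate and is given by the positive semidefinite matrix $\nabla^2u(0)$. Therefore $\nabla^2u(0)$ is positive definite, and $B$ has exactly one negative square.

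We claim that $B(1,1)\le0$. By (A2), $u$ tends to $M=\sup u$ at infinity. If $M$ were finite, widely separated translates of $u-M$ would give arbitrarily many independent elements of $V$. So $M=+\infty$. For $a\ne b$, choose $c\in I^\circ(a,b)$ with $u(c-a)=u(c-b)$, and call this value $m$. By (4) there are $\alpha\in(0,1)$ and $\lambda>0$ with
$$\alpha T_{-a}u+(1-\alpha)T_{-b}u=\lambda T_{-c}u+m.$$
Pairing with $1$ gives $1=\lambda+mB(1,1)$. Since $m\to+\infty$ as $|a-b|\to\infty$, the claim follows.

Consequently $B$ is positive semidefinite on $1^\perp$. This subspace is translation invariant and contains every $\partial_vu$. On its quotient by the radical of $B$, the derivatives are commuting self-adjoint operators of a Euclidean space. Diagonalizing them gives
$$\partial_v\partial_wu(t)=B(T_t\partial_vu,\partial_wu)=\sum_pe^{\langle p,t\rangle}Q_p(v,w),$$
a finite sum over distinct $p\in\mathbb R^n$, with positive semidefinite forms $Q_p$. Symmetry of the third derivatives forces $Q_p$ to be a multiple of $p\otimes p$ when $p\ne0$. Integrating twice, we obtain
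$$u(v)=\tfrac12Q_0(v,v)+\sum_{i=1}^kc_i\big(e^{\langle p_i,v\rangle}-1-\langle p_i,v\rangle\big)$$
with $c_i>0$ and distinct $p_i\ne0$.

Put $r=\operatorname{rank}Q_0$ and $P(v)=\frac12Q_0(v,v)-\sum c_i\langle p_i,v\rangle$. The space $V$ is spanned by the $k$ exponentials, the constants, $P$ and the derivatives of $P$. If $P\ne0$, then $n+2=k+r+2$. Since $Q_0+\sum c_i\,p_i\otimes p_i$ is positive definite, we are in case (I). If $P=0$, then $n+2=k+1$, $Q_0=0$ and $\sum c_ip_i=0$, which is case (II). ∎

**Remark 3.11** The terms $e^v-1-v$ are the linear-exponential losses of statistics [23], and the logarithmic form of (II) occurs in portfolio theory [19]. A parallel list of normal forms appears in the classification of generalized cusps in projective geometry [4]. Only case (I) with $k=0$ gives an even function. Thus, among norms, only inner product norms appear, as in [13], and all the other costs in the list are asymmetric.
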